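# Which Frame Axioms Are Compatible with Darwiche and Pearl's Postulates for Iterated Belief Update?

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief update describes how beliefs follow a changing world. Guan et al. transferred the DP postulates (C1)–(C4) to KM update on belief states, using examples in which an object that no instruction mentions ought to stay in place. We ask how much of this inertia the postulates allow. The language is finite, and belief sets and inputs are consistent. A set of frame axioms is a directed graph, where an arc $q\to p$ says that updating by a literal on $q$ preserves the value of $p$. Firstly, we show that some KM operator satisfies these axioms and (C2) iff the graph has no arc. For (C1) and for (C3), the condition is that it has no directed cycle. Postulate (C4) is compatible with every graph, but with total preorders it is compatible exactly with the graphs having no odd directed cycle. Secondly, for the complete graph, (C4) determines every updated belief set: the result must be that of Winslett's operator. Finally, among integrity constraints without constant, equal or opposite variables, we characterize those under which this uniqueness persists.

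## Introduction

The KM postulates (Katsuno and Mendelzon 1991) regulate a single update of an agent's beliefs. For belief revision, Darwiche and Pearl (1997) proposed four postulates, the DP postulates, that relate consecutive changes. Rodrigues (2015) and Fermé and Gonçalves (2023) adapted them to update. Guan et al. (2023) reformulated them on belief states, so that the second update starts from the result of the first; see also Fang et al. (2024). They gave an operator satisfying (C3▽) and (C4▽), and a belief state at which neither (C1▽) nor (C2▽) can hold.

Most examples of Guan et al., both for and against the postulates, rest on one intuition. When a robot is told to move a novel, our belief about a toy on the same table should survive. This is a frame axiom in the sense of McCarthy and Hayes (1969). It is not among their postulates, and it can conflict with them.

**Example 1.** We borrow their scenario. The variables $b$, $n$ and $t$ say that a book, a novel and a toy are on the left of a table. Initially all three are on the right. A robot receives the instruction $\phi=(b\leftrightarrow\neg n)$. Suppose that it may comply by moving the novel; the other case is symmetric. It then receives the instruction $b$.

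Assume that moving the book never disturbs the novel. Given at the start, the instruction $b$ would have produced $b\wedge\neg n$, which implies $\phi$. So (C3▽) demands $\phi$ after the two instructions as well. Moving the book must therefore send the novel back to the right, contrary to the assumption. ∎

This raises the question of which sets of frame axioms can be combined with which iterated postulates. We answer it for all seven iterated postulates considered by Guan et al. The frame axioms form a directed graph on the variables. Table 1 gives the exact condition on this graph for a suitable KM operator to exist.

| Postulate | Partial preorders | Total preorders |
|---|---|---|
| (C2▽), (Nat▽), (Lex▽), (Ind▽) | no arc | no arc |
| (C1▽), (C3▽) | no directed cycle | no directed cycle |
| (C4▽) | every graph | no odd directed cycle |

*Table 1: Compatibility with frame axioms for literal inputs. Every consistent sentence is assumed to be the belief set of some state.*

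Thus, with at least two variables, only (C4▽) permits all frame axioms at once. We then show that it leaves no freedom. If a KM operator satisfies (C4▽) and updating by a literal changes no other variable, then its result on every input is that of the possible models approach of Winslett (1988). This holds however much history its belief states record. Finally, we determine when the same conclusion holds under an integrity constraint without constant, equal or opposite variables. All proofs are in the Appendix.

## Formal Preliminaries

Let $\mathcal P$ be a finite nonempty set of variables. A *world* is identified with the set of variables it makes true. We write $\mathcal M$ for the set of worlds and $[\varphi]$ for the set of models of $\varphi$.

Symmetric difference is written $\oplus$, so $w\oplus x$ is the set of variables on which $w$ and $x$ differ. Let $w^p=w\oplus\{p\}$ and $\bar w=w\oplus\mathcal P$. For $C\subseteq\mathcal P$, let
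$$X_C(w)=\{x\in\mathcal M:(w\oplus x)\cap C\neq\emptyset\}.$$
We abbreviate $X_{\{p\}}(w)$ to $X_p(w)$. It is the set of models of the literal on $p$ that is false in $w$.

For a preorder $\le$ with strict part $<$, the set $\min(X,\le)$ consists of the $x\in X$ such that no $y\in X$ has $y<x$. The preorder is *faithful to $w$* if $w<x$ for all $x\ne w$.

In a directed graph, *cycle* always means directed cycle, and length two is allowed. A *component* is a strongly connected component, together with all arcs between its vertices.

## Background

### The KM Postulates on Belief States

An update operator ▽ comes with a set of belief states. Each state $S$ has a consistent belief set $\mathtt B(S)$, and each consistent sentence $\varphi$ leads to a state $S\triangledown\varphi$. We assume that every consistent sentence is equivalent to the belief set of some state.

We write $[S]$ for $[\mathtt B(S)]$ and call $S$ a *state at $w$* if $[S]=\{w\}$. A nonempty set of worlds used as an input stands for any sentence with these models. Updates are applied from left to right. In this notation, the modified KM postulates of Guan et al. are as follows.

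- **(U1▽)** $[S\triangledown X]\subseteq X$.
- **(U2▽)** If $[S]\subseteq X$, then $[S\triangledown X]=[S]$.
- **(U3▽)** $[S\triangledown X]\ne\emptyset$.
- **(U4▽)** Equivalent inputs yield equivalent belief sets.
- **(U5▽)** If $X\cap Y\neq\emptyset$, then $[S\triangledown X]\cap Y\subseteq[S\triangledown(X\cap Y)]$.
- **(U6▽)** If $[S\triangledown X]\subseteq Y$ and $[S\triangledown Y]\subseteq X$, then $[S\triangledown X]=[S\triangledown Y]$.
- **(U7▽)** If $|[S]|=1$, then $[S\triangledown X]\cap[S\triangledown Y]\subseteq[S\triangledown(X\cup Y)]$.
- **(U8▽)** There are states $S_w$ at $w$, for $w\in[S]$, such that $[S\triangledown X]=\bigcup_{w\in[S]}[S_w\triangledown X]$ for all $X$.

A *KM operator* is one satisfying these postulates. We use their representation theorem in the following form.

**Theorem 1** (Katsuno and Mendelzon 1991; Guan et al. 2023). *An operator is a KM operator iff it satisfies (U8▽) and every state $S$ at a world $w$ has a preorder $\le^S$ faithful to $w$ such that $[S\triangledown X]=\min(X,\le^S)$ for all inputs $X$.*

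The operator is *total* if these preorders can be chosen total.

Any assignment of a faithful preorder $\le_w$ to each world $w$ defines a *memoryless* KM operator. Its states are the nonempty sets $K$ of worlds, and $K\diamond X=\bigcup_{w\in K}\min(X,\le_w)$. *Winslett's operator* is the memoryless operator given by
$$y\sqsubseteq_w x\iff w\oplus y\subseteq w\oplus x .$$
The right-hand side is equivalent to $y\oplus x\subseteq w\oplus x$.

### Iterated Update Postulates

The DP postulates for update are the following.

- **(C1▽)** If $X\subseteq A$, then $[S\triangledown A\triangledown X]=[S\triangledown X]$.
- **(C2▽)** If $X\cap A=\emptyset$, then $[S\triangledown A\triangledown X]=[S\triangledown X]$.
- **(C3▽)** If $[S\triangledown X]\subseteq A$, then $[S\triangledown A\triangledown X]\subseteq A$.
- **(C4▽)** If $[S\triangledown X]\cap A\neq\emptyset$, then $[S\triangledown A\triangledown X]\cap A\ne\emptyset$.

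Guan et al. split the semantics of (C1▽) into two parts. These turn out to behave differently.

- **(Forth)** If $X\subseteq A$, then $[S\triangledown X]\subseteq[S\triangledown A\triangledown X]$.
- **(Back)** If $X\subseteq A$, then $[S\triangledown A\triangledown X]\subseteq[S\triangledown X]$.

They also transfer the natural postulate (Boutilier 1996), the lexicographic postulate (Nayak, Pagnucco, and Peppas 2003) and the independence postulate (Booth and Meyer 2006; Jin and Thielscher 2007).

- **(Nat▽)** If $[S\triangledown A]\cap X=\emptyset$, then $[S\triangledown A\triangledown X]=[S\triangledown X]$.
- **(Lex▽)** If $X\cap A\ne\emptyset$, then $[S\triangledown A\triangledown X]\subseteq A$.
- **(Ind▽)** If $[S\triangledown X]\cap A\ne\emptyset$, then $[S\triangledown A\triangledown X]\subseteq A$.

By (U1▽), (Nat▽) implies (C2▽) and (Lex▽) implies (Ind▽).

## Frame Postulates on Belief States

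An instruction may have side effects on some variables and none on others. We record the latter in a graph. It is the complement of a dependence relation in the sense of Herzig (1996) and Herzig and Rifi (1999).

**Definition 1.** A *frame* is a directed graph $F$ on $\mathcal P$ without loops. It is *complete* if it contains $q\to p$ for all $q\neq p$.

A frame gives one postulate for literal inputs and a stronger one for sentences. In both, $m$ is a literal on $p$.

- **(LF)** If $q\to p$, $l$ is a literal on $q$ and $\mathtt B(S)\models m$, then $\mathtt B(S\triangledown l)\models m$.
- **(SF)** If $q\to p$ for every variable $q$ of $\varphi$ and $\mathtt B(S)\models m$, then $\mathtt B(S\triangledown\varphi)\models m$.

By (U8▽), it suffices to check them for states at a world $w$. There they say that every resulting world agrees with $w$ on $p$.

Our analysis of (C4▽) rests on two lemmas. The first says that a best way of achieving $X$ remains a best way after a move to a strictly preferred world.

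**Lemma 1.** *Let ▽ be a KM operator satisfying (C4▽) or (Forth). Let $S$ be a state at a world, $x\in[S\triangledown X]$ and $v<^Sx$. Then $x\in[T\triangledown X]$ for some state $T$ at $v$.*

**Lemma 2.** *A memoryless operator satisfies (C4▽) and (Forth) if, for all worlds $w,v,x,y$,*
$$v<_wx\ \text{ and }\ y<_vx\quad\text{imply}\quad y<_wx.\tag{$\star$}$$

## (In)compatibility Results for Frames

### Frames without Arcs

Four of the postulates tolerate no frame axiom.

**Theorem 2.** *If a KM operator satisfies (LF) for a frame $F$ and one of (C2▽), (Nat▽), (Lex▽) and (Ind▽), then $F$ has no arc. If $F$ has no arc, then each of these postulates is satisfied, together with (SF), by some total KM operator.*

The operator $\triangledown_1$ with which Guan et al. establish the compatibility of (C3▽) and (C4▽) satisfies (Lex▽). Hence it cannot guarantee that moving the novel leaves the toy in place.

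### Frames without Cycles

Example 1 shows that (C3▽) excludes cycles of length two. Longer cycles are excluded too, and there is no other obstruction.

**Theorem 3.** *If a KM operator satisfies (LF) for a frame $F$ and one of (C1▽), (Back) and (C3▽), then $F$ has no cycle. If $F$ has no cycle, then some total memoryless operator satisfies (SF), (C1▽), (C3▽) and (C4▽).*

So under (C1▽) or (C3▽), at most half of the $|\mathcal P|(|\mathcal P|-1)$ frame axioms can hold, and this bound is attained.

### Frames without Odd Cycles

For (C4▽), the answer depends on whether the preorders are total.

**Theorem 4.** *Let $F$ be a frame.*

1. *Winslett's operator satisfies (SF) and (C4▽).*
2. *Some total KM operator satisfies (LF) and (C4▽) iff $F$ has no cycle of odd length.*
3. *Some total KM operator satisfies (SF) and (C4▽) iff every component of $F$ is a single vertex or a cycle of even length.*

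*All three statements also hold with (Forth) in place of (C4▽). The operators in 2 and 3 can be chosen memoryless.*

**Example 2.** Suppose that moving the book leaves the novel alone, moving the novel leaves the toy alone, and moving the toy leaves the book alone. No total KM operator satisfies these three axioms and (C4▽).

For four objects in a ring $p_1\to p_2\to p_3\to p_4\to p_1$, such an operator exists. It ranks the sets of changed variables as
$$\emptyset\ <\ \{p_1,p_3\},\{p_2,p_4\}\ <\ \{p_1,p_2,p_3,p_4\}\ <\ \text{all other sets}.$$
Moving an object then also moves the opposite one, but neither neighbor. ∎

## A Characterization of Winslett's Operator

The KM postulates and the complete frame do not determine an operator. For instance, the operator of Forbus (1989), which minimizes the number of changed variables, also satisfies (SF). Adding (C4▽) removes all choice.

**Theorem 5.** *For a KM operator ▽, the following are equivalent.*

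1. *▽ satisfies (LF) for the complete frame and (C4▽).*
2. *▽ satisfies (LF) for the complete frame and (Forth).*
3. *▽ agrees with Winslett's operator, that is, $[S\triangledown X]=\bigcup_{w\in[S]}\min(X,\sqsubseteq_w)$ for all $S$ and $X$.*

Postulate (LF) concerns only literal inputs, and the theorem does not assume that states with the same belief set behave alike. Both the treatment of disjunctive inputs and the absence of memory are consequences.

### Integrity Constraints

Let $W\subseteq\mathcal M$ be a nonempty set of legal worlds. A *KM operator over $W$* is defined by the conditions of Theorem 1, with all belief sets, inputs and preorders confined to $W$. Winslett's operator over $W$ uses the restrictions of the orders $\sqsubseteq_w$. A constraint may force side effects, so we forbid them only when they are unnecessary.

- **(In)** If $S$ is a state at $w$ and $w^p\in W$, then $[S\triangledown(X_p(w)\cap W)]=\{w^p\}$.

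For $W=\mathcal M$, this is (LF) for the complete frame.

**Definition 2.** The set $W$ is

- *irredundant* if no variable is constant on $W$, and no two variables are equal throughout $W$ or opposite throughout $W$;
- *antipodal* if $w\in W$ implies $\bar w\in W$;
- *well-graded* if any $x,y\in W$ are joined within $W$ by a sequence of $|x\oplus y|$ flips of single variables.

The last two notions are standard. Sets with both properties correspond to antipodal partial cubes (Doignon and Falmagne 1997; Knauer and Marc 2020).

**Theorem 6.** *Let $W$ be irredundant. Winslett's operator over $W$ satisfies (In) and (C4▽). Every KM operator over $W$ satisfying (In) and (C4▽) agrees with it iff $W$ is antipodal and well-graded. The same holds with (Forth) in place of (C4▽).*

**Example 3.** Place several books in a row, with one variable for each pair saying which of the two comes first. The set of legal worlds is irredundant. It is antipodal because a row can be reversed, and well-graded because it can be rearranged by swapping adjacent books that are in the wrong order. So (In) and (C4▽) determine the update.

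Now take a table with three zones and one variable for each object and zone, where each object lies in exactly one zone. This set is irredundant but not antipodal, so the update is not determined. ∎

## Discussions

**Comparison to Guan et al.** Their incompatibility theorem for (C1▽) and (C2▽) exhibits one state that has no suitable successor. It does not apply to operators that lack such states, which is why the positive parts of Theorems 2 and 3 do not contradict it. Our negative results add frame axioms, but they hold whichever preorders the states carry and however successors are chosen.

**Comparison to revision.** The closest earlier results concern AGM revision. Peppas, Fotinopoulos, and Seremetaki (2008) and Aravanis, Peppas, and Williams (2020) showed that the DP postulates conflict with the relevance axiom of Parikh (1999). The idea of testing iteration against relevance is theirs. Theorems 2–4 give the exact boundary of such a conflict for update.

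The positive result for (C4▽) has no counterpart in revision, where a single arc $q\to p$ already conflicts with (C4). Indeed, let $\mathtt B(S)\equiv\neg q$, let $x$ be a model of the revision of $S$ by $q$, and let $v\in[S]$ differ from $x$ on $p$. Revising $S$ by $\{v,x\}$ gives a state at $v$. By (C4), a further revision by $q$ has $x$ as a model, which violates (LF).

**Comparison to work on inertia in update.** Herzig (1996) axiomatized Winslett's approach in conditional logic, and Aravanis (2021) carried Parikh's axiom over to KM update. To our knowledge, Winslett's operator has not previously been derived from an iteration postulate.

## Conclusions

We have determined which frames are compatible with each iterated postulate of Guan et al., over a finite language with consistent belief sets and inputs. For literal inputs, the answers are the graphs with no arc, those with no cycle, and all graphs. With total preorders, the last class shrinks to the graphs with no odd cycle.

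With at least two variables, a KM operator that always leaves unmentioned objects in place can therefore satisfy only one DP postulate, namely (C4▽). If it does, it agrees with Winslett's operator.

## Appendix: Supplemental Proofs

### Proof of Lemma 1

Since $x$ is minimal in $X$ and $v<^Sx$, we have $v\notin X$.

Assume (C4▽). The state $T=S\triangledown\{v,x\}$ is at $v$. As $[S\triangledown X]$ meets $\{v,x\}$, so does $[T\triangledown X]$. The latter is a subset of $X$, so it contains $x$.

Assume (Forth), and let $A=X\cup\{v\}$. Then $x\in[S\triangledown A\triangledown X]$. By (U8▽), $x\in[T\triangledown X]$ for a state $T$ at some $u\in[S\triangledown A]$. We have $u\ne x$, because $v<^Sx$. If $u\in X$, then $[T\triangledown X]=\{u\}$, a contradiction. Hence $u=v$. ∎

### Proof of Lemma 2

Both postulates follow from the inclusion $(K\diamond X)\cap A\subseteq K\diamond A\diamond X$, which we prove.

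Let $w\in K$ and $x\in\min(X,\le_w)\cap A$. If $x\in\min(A,\le_w)$, put $v=x$. Otherwise choose $v\in\min(A,\le_w)$ with $v<_wx$. Then $v\in K\diamond A$. Moreover $x\in\min(X,\le_v)$, by faithfulness in the first case and by $(\star)$ in the second. ∎

The proofs of both lemmas apply unchanged over any set $W$ of legal worlds.

### Proof of Theorem 2

*Necessity.* Suppose that (LF) holds and $q\to p$. It suffices to refute (C2▽) and (Ind▽).

Let $\mathtt B(S)\models\neg p$. By (LF), $\mathtt B(S\triangledown q)\models\neg p$ and $\mathtt B(S\triangledown(p\wedge\neg q)\triangledown q)\models p$. Both belief sets are consistent, so (C2▽) fails.

By (U8▽) and (LF), whenever $\mathtt B(T)\equiv\neg q$, the belief set $\mathtt B(T\triangledown q)$ is consistent with $p\wedge q$ and with $\neg p\wedge q$. Take $S$ with $\mathtt B(S)\equiv\neg q$, and let $\phi=\neg(p\wedge q)$. Then $\mathtt B(S\triangledown q)$ is consistent with $\phi$. By (U2▽), $\mathtt B(S\triangledown\phi)\equiv\neg q$, so $\mathtt B(S\triangledown\phi\triangledown q)\not\models\phi$. Thus (Ind▽) fails.

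*Sufficiency.* If $F$ has no arc, (SF) concerns only tautological inputs and follows from (U2▽). We use the known idea that revision can be simulated by update (Peppas et al. 1996).

Let the states be the total preorders $\preceq$ on $\mathcal M$, each with belief set $K=\min(\mathcal M,\preceq)$. Let ▽ be natural revision or lexicographic revision. On input $X$, the former moves $\min(X,\preceq)$ strictly below all other worlds, and the latter moves $X$ strictly below all other worlds. The remaining comparisons are kept. The former satisfies (Nat▽), hence (C2▽). The latter satisfies (Lex▽), hence (Ind▽).

Both yield the belief set $\min(X,\preceq)$, so by Theorem 1 only (U8▽) remains. For $w\in K$, let $\preceq_w$ be $\preceq$ with $w$ moved strictly below all other worlds. If $X\cap K=\emptyset$, then $\min(X,\preceq_w)=\min(X,\preceq)$ for all $w\in K$. Otherwise $\min(X,\preceq_w)$ is $\{w\}$ for $w\in K\cap X$, and is $K\cap X$ for $w\in K\setminus X$. In both cases the union over $w\in K$ is $\min(X,\preceq)$. ∎

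### Proof of Theorem 3

*Necessity.* Assume (LF), and let $C$ be the vertex set of a cycle. Take a state $S$ at a world $w$, and let $v\in[S\triangledown X_C(w)]$. Choose $p\in C\cap(w\oplus v)$, let $q\to p$ be an arc of the cycle, and put $X=X_q(w)$.

By (LF), every world of $[S\triangledown X]$ agrees with $w$ on $p$, so $v\notin[S\triangledown X]$. Since $v$ is minimal in $X_C(w)\supseteq X$, it follows that $v\notin X$.

Let $A$ be either $X\cup\{v\}$ or $[S\triangledown X]\cup\{v\}$. As $A\subseteq X_C(w)$, we have $v\in[S\triangledown A]$. By (U8▽) and (LF), $[S\triangledown A\triangledown X]$ contains a world $u\in X$ that agrees with $v$ on $p$. Hence $u\notin[S\triangledown X]\cup\{v\}$. The first choice of $A$ refutes (Back), and so (C1▽). The second refutes (C3▽).

*Sufficiency.* Number the variables $p_1,p_2,\dots$ so that $p_j\to p_i$ implies $j<i$. Let $d(w,x)$ be the largest index of a variable in $w\oplus x$, with $d(w,w)=0$. Then $d$ is symmetric and
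$$d(w,y)\le\max\{d(w,v),d(v,y)\}.\tag{1}$$
Define a total memoryless operator by $x\le_wy$ iff $d(w,x)\le d(w,y)$.

- **(SF).** If every variable of $\varphi$ has an arc to $p_i$, then $\varphi$ has a model at distance less than $i$ from $w$. So all its $\le_w$-minimal models agree with $w$ on $p_i$.
- **(C4▽) and (Forth).** Let $d(w,v)<d(w,x)$ and $d(v,y)<d(v,x)$. By (1), $d(v,x)\le d(w,x)$. By (1) again, $d(w,y)<d(w,x)$. Thus Lemma 2 applies.
- **(C3▽) and (Back).** It suffices to show that $K\diamond X\subseteq A$ implies $K\diamond A\diamond X\subseteq K\diamond X$. Let $w\in K$, $v\in\min(A,\le_w)$ and $y\in\min(X,\le_v)$. Choose $x\in\min(X,\le_w)$ and put $k=d(w,x)$. Since $x\in A$, we have $d(w,v)\le k$. By (1), $d(v,y)\le d(v,x)\le k$, and then $d(w,y)\le k$. So $y\in\min(X,\le_w)$.

(Forth) and (Back) together give (C1▽). ∎

### Proof of Theorem 4

**Statement 1.** If $v\sqsubset_wx$ and $y\sqsubset_vx$, then $y\ne x$ and $y\oplus x\subseteq v\oplus x\subseteq w\oplus x$. So $(\star)$ holds and Lemma 2 applies.

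For (SF), note that $p$ does not occur in $\varphi$, since $F$ has no loops. If a model $x$ of $\varphi$ differs from $w$ on $p$, then $x^p$ is a model with $x^p\sqsubset_wx$. So $x$ is not minimal.

**Statements 2 and 3, (⇒).** Let ▽ be total and satisfy (LF) and one of (C4▽) and (Forth). Fix a component $C$ with at least two vertices. In this part, all arcs are arcs of $C$. For a state $T$ at $t$, let $L(T)=[T\triangledown X_C(t)]$.

*Step 1.* We show that for every state $T$ at a world $t$:

- (a) for each $p\in C$, some world of $L(T)$ differs from $t$ on $p$;
- (b) no world of $L(T)$ differs from $t$ on both ends of an arc.

Choose $x_p\in[T\triangledown X_p(t)]$ for each $p\in C$. Let $q\to p$, and suppose that $x_p<^Tx_q$. By Lemma 1, $x_q\in[T'\triangledown X_q(t)]$ for a state $T'$ at $x_p$. Applying (LF) to $T$ and to $T'$ shows that $x_q$ agrees on $p$ with both $t$ and $x_p$. This is impossible, so $x_q\le^Tx_p$ by totality.

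As $C$ is strongly connected, all the $x_p$ are equivalent under $\le^T$. Every $z\in X_C(t)$ satisfies $x_p\le^Tz$ for some $p$, so all the $x_p$ belong to $L(T)$. This proves (a).

If $q\to p$, a world of $L(T)\cap X_q(t)$ is minimal in $X_q(t)$, and so agrees with $t$ on $p$ by (LF). This proves (b).

*Step 2.* Fix a state $S$ at a world $w$. Let $Y$ be the nonempty set of worlds that differ from $w$ on both ends of some arc, and fix $x\in[S\triangledown Y]$. We show:

- (c) no $v\in L(S)$ differs from $x$ on both ends of an arc.

Let $v\in L(S)$. By (b), $Y\subseteq X_C(w)\setminus L(S)$, so $v<^Sx$ by totality. Lemma 1 gives a state $T$ at $v$ with $x\in[T\triangledown Y]$.

Choose $q\in C\cap(w\oplus v)$ and an arc $q\to p$. By (b) for $S$, $v$ agrees with $w$ on $p$. By (a) and (b) for $T$, some $u\in L(T)$ differs from $v$ on $p$ and not on $q$. Then $u$ differs from $w$ on both, so $u\in Y$ and $x\le^Tu$.

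Membership in $Y$ depends only on the variables in $C$, and $v\notin Y$. Hence $Y\subseteq X_C(v)$. Together with $x\le^Tu$, this gives $x\in L(T)$. Now (b) for $T$ yields (c).

*Step 3.* Suppose that $x$ differs from $w$ on exactly one end of some arc. By (a) and (b), some $v\in L(S)$ differs from $w$ on the other end and not on this one. Then $v$ and $x$ differ on both ends, contrary to (c).

So $w\oplus x$ contains both ends or neither end of each arc. Since $x\in Y$ and $C$ is connected, $C\subseteq w\oplus x$. With this, (b) and (c) give:

- (d) every $v\in L(S)$ differs from $w$ on exactly one end of every arc.

For a fixed $v\in L(S)$, membership in $w\oplus v$ therefore alternates along each cycle of $C$. Every cycle of $F$ lies in a component, so all cycles are even. This proves (⇒) of statement 2.

*Step 4.* Now assume (SF). Suppose that $C$ has arcs $q\to p$ and $r\to p$ with $q\ne r$. Let $Z$ be the set of worlds that differ from $w$ on exactly one of $q$ and $r$. By (d), $Z\subseteq X_C(w)\setminus L(S)$.

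Take $z\in[S\triangledown Z]$ and, by (a), a world $v\in L(S)$ that differs from $w$ on $p$. Then $v<^Sz$, so Lemma 1 gives $z\in[T\triangledown Z]$ for a state $T$ at $v$. The set $Z$ is defined by a sentence in $q$ and $r$. By (SF), $z$ agrees on $p$ with both $w$ and $v$, a contradiction.

Thus each vertex of $C$ has exactly one incoming arc in $C$. A strongly connected graph with this property is a cycle, and its length is even by Step 3.

**Statements 2 and 3, (⇐).** In both cases $F$ has no odd cycle. Number its components $C_1,C_2,\dots$ so that no arc leads to an earlier component. Let $P_i=C_1\cup\dots\cup C_i$, with $P_0=\emptyset$.

Every closed walk decomposes into cycles, and so has even length. Hence, within a component, all walks from a fixed vertex to a given vertex have the same parity. This divides the component into two *sides*, and each of its arcs joins different sides. A single vertex has itself and $\emptyset$ as sides.

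Put $\|\emptyset\|=0$. For nonempty $D\subseteq\mathcal P$, let $i$ be the largest index with $D\cap C_i\ne\emptyset$, and put
$$\|D\|=\begin{cases}3i&\text{if } D\cap C_i\text{ is a side of }C_i,\\ 3i+1&\text{if } D\cap C_i=C_i\text{ and }|C_i|>1,\\ 3i+2&\text{otherwise.}\end{cases}$$
Define a total memoryless operator by $x\le_wy$ iff $\|w\oplus x\|\le\|w\oplus y\|$. Two facts follow from the definition.

- (e) $\|G\|<3i$ iff $G\subseteq P_{i-1}$. For such $G$, we have $\|G\oplus D\|=\|D\|$ whenever $\|D\|\ge3i$.
- (f) The sets $G$ with $\|G\|<3i+2$ are closed under $\oplus$. Indeed, they are the subsets of $P_i$ that meet $C_i$ in $\emptyset$, in a side, or in $C_i$.

*Condition $(\star)$.* Put $V=w\oplus v$, $D=w\oplus x$ and $E=w\oplus y$. We are given $\|V\|<\|D\|$ and $\|V\oplus E\|<\|V\oplus D\|$, and must show $\|E\|<\|D\|$. Choose $i$ with $3i\le\|D\|\le3i+2$. One of the following cases applies.

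- $\|V\|<3i$. If $\|E\|\ge\|D\|$, then (e) gives $\|V\oplus E\|=\|E\|\ge\|D\|=\|V\oplus D\|$, a contradiction.
- $\|V\|=3i$ and $\|D\|=3i+1$. Then $\|V\oplus D\|=3i$, so $\|V\oplus E\|<3i$. By (e), $\|E\|=\|V\|<\|D\|$.
- $\|D\|=3i+2$. Then $V\oplus D\subseteq P_i$, so $\|V\oplus E\|<3i+2$. By (f), $\|E\|<3i+2$.

By Lemma 2, (C4▽) and (Forth) hold.

*Postulate (LF).* Let $q\to p$ with $q\in C_i$. A literal that is true in $w$ changes nothing, so consider the input $X_q(w)$. A set containing $q$ has value at least $3i$. Equality holds exactly when the set lies in $P_i$ and meets $C_i$ in the side of $q$. Such a set omits $p$, which lies on the other side or in a later component.

*Postulate (SF).* Assume that each component is a single vertex or an even cycle. Let $p\in C_i$, and let every variable of $\varphi$ have an arc to $p$. These variables lie in $P_{i-1}$, except possibly the predecessor $q$ of $p$ in $C_i$.

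Let $x$ be a model of $\varphi$ such that $D=w\oplus x$ contains $p$. We show that $x$ is not minimal. Put $D_0=D\cap P_{i-1}$.

- If $|C_i|=1$ or $q\notin D$, then $w\oplus D_0$ is a model of $\varphi$, and $\|D_0\|<3i\le\|D\|$.
- Otherwise $D$ meets both sides of $C_i$, so $\|D\|>3i$. Let $D_1$ be the union of $D_0$ and the side of $q$. Then $w\oplus D_1$ is a model of $\varphi$, and $\|D_1\|=3i$. ∎

### Proof of Theorem 5

By Theorem 4(1), statement 3 implies statements 1 and 2. The converses are the case $W=\mathcal M$ of Theorem 6, which is proved independently below. ∎

### Proof of Theorem 6

The restrictions of the orders $\sqsubseteq_w$ to $W$ satisfy $(\star)$. If $w^p\in W$, it is the $\sqsubseteq_w$-least element of $X_p(w)\cap W$. So Winslett's operator over $W$ satisfies (C4▽), (Forth) and (In).

**(⇐).** Let $W$ be antipodal and well-graded. Let ▽ satisfy (In) and one of (C4▽) and (Forth). By (U8▽), it suffices to show that $<^S$ equals $\sqsubset_w$ on $W$ for every state $S$ at a world $w$.

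*Step 1: $y\sqsubset_wx$ implies $y<^Sx$.* We use induction on $|w\oplus y|$, for all such states at once. The case $y=w$ is faithfulness.

Otherwise, well-gradedness gives $p\in w\oplus y$ with $v=w^p\in W$. By (In), $v$ is the only minimal element of $X_p(w)\cap W$. This finite set contains $x$, and $x\ne v$, so $v<^Sx$.

Suppose that $y<^Sx$ fails. Then $x\in[S\triangledown\{x,y\}]$, and Lemma 1 gives a state $T$ at $v$ with $x\in[T\triangledown\{x,y\}]$. But $y\sqsubset_vx$ and $|v\oplus y|<|w\oplus y|$, so $y<^Tx$ by induction. This is a contradiction.

*Step 2: $y<^Sx$ implies $y\sqsubset_wx$.* Otherwise some variable $p$ lies in $w\oplus y$ and not in $w\oplus x$. As $\bar w\in W$, there is a path in $W$ from $x$ to $\bar w$ that flips exactly the variables outside $w\oplus x$, each once. Let it flip $p$ in passing from $z$ to $z^p$.

Then $x\sqsubseteq_wz\sqsubset_wz^p$, so Step 1 gives $y<^Sz<^Sz^p$. By Lemma 1, $z\in[T\triangledown\{z,z^p\}]$ for a state $T$ at $y$. However, $z^p$ agrees with $y$ on $p$, so $z^p\sqsubset_yz$. This contradicts Step 1 for $T$.

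**(⇒).** Suppose that $W$ is not antipodal or not well-graded. For $u,x\in W$, let
$$I(u,x)=\{y\in W:y\sqsubseteq_ux\}=\{y\in W:y\oplus x\subseteq u\oplus x\}.$$
We shall choose $w,x\in W$ and, for each $u\in W$, a set $J(u)$ with $I(u,x)\subseteq J(u)\subseteq W$. Define $y\le_uz$ iff either $y\sqsubseteq_uz$, or $z=x$ and $y\in J(u)$. The choices will ensure that:

- (i) each $\le_u$ is a partial order;
- (ii) $v\in J(u)$ implies $J(v)\subseteq J(u)$;
- (iii) $J(w)\ne I(w,x)$.

This suffices. By (i), $\le_u$ is a partial order extending $\sqsubseteq_u$, so it is faithful to $u$ and the memoryless operator satisfies (In). Condition $(\star)$ holds for the target $x$ by (ii), and the predecessors of all other targets are unchanged. So (C4▽) and (Forth) hold. Finally, for $y\in J(w)\setminus I(w,x)$, updating $\{w\}$ by $\{x,y\}$ discards $x$, whereas Winslett's operator keeps it.

*Case 1: some $w\in W$ has $\bar w\notin W$.* Let $x$ be $\sqsubseteq_w$-maximal in $W$. Put $J(u)=W$ if $w\in I(u,x)$, and $J(u)=I(u,x)$ otherwise.

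For (i), let $w\in I(u,x)$, that is, $w\oplus x\subseteq u\oplus x$. The relation $x\sqsubseteq_uz$ means that $u\oplus x$ and $z\oplus x$ are disjoint. For $z\in W$, it therefore implies $x\sqsubseteq_wz$, and so $z=x$. Thus $x$ is $\sqsubseteq_u$-maximal, and making it the greatest element gives a partial order.

For (ii), we may assume $w\notin I(u,x)$. If $v\in J(u)$, then $I(v,x)\subseteq I(u,x)$. Hence $w\notin I(v,x)$, and $J(v)=I(v,x)\subseteq J(u)$.

For (iii), we have $x\ne\bar w$, so $x$ and $w$ agree on some variable. That variable is constant on $I(w,x)$ but not on $W=J(w)$.

*Case 2: $W$ is antipodal but not well-graded.* Choose $x,x'\in W$ violating well-gradedness, with $D=x\oplus x'$ as small as possible. Then $|D|\ge2$ and $I(x',x)=\{x,x'\}$, since a third world between them would split the pair into two closer pairs. Let $w=\overline{x'}\in W$, so that $w\oplus x=\mathcal P\setminus D$. Put
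$$J(w)=\{y\in W:D\not\subseteq y\oplus x\},\qquad J(u)=I(u,x)\ \text{ for }u\ne w.$$
As $D\neq\emptyset$, we have $I(w,x)\subseteq J(w)$.

For (i), the worlds $w$ and $x$ agree on $D$, so $J(w)$ is downward closed under $\sqsubseteq_w$. A world $z\in W$ satisfies $x\sqsubseteq_wz$ iff $z\oplus x\subseteq D$, that is, iff $z\in\{x,x'\}$. The world $x'$ is the greatest element of $\sqsubseteq_w$ and is not in $J(w)$. So placing all of $J(w)$ below $x$ preserves transitivity and antisymmetry.

For (ii), let $v\in J(u)$ with $v\ne u$. If $v\ne w$, then $J(v)=I(v,x)\subseteq J(u)$, because membership of $y$ in $J(u)$ is preserved when $y\oplus x$ shrinks. If $v=w$, then $\mathcal P\setminus D\subseteq u\oplus x$, so $\bar u\oplus x\subseteq D$. As $\bar u\in W$, we get $\bar u\in\{x,x'\}$. Since $u\ne w$, it follows that $u=\bar x$, and so $J(u)=W$.

For (iii), take two variables of $D$. By irredundancy, some $y\in W$ differs from $x$ on exactly one of them. Then $y\in J(w)\setminus I(w,x)$. ∎
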